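\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,times}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Reward}{\operatorname{Reward}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{The Normal Potential without Normal Approximations:\\
A Short Regret Analysis in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of McMahan and Orabona (2014): in any Hilbert space, their AdaptiveNormal algorithm has regret $\BO\big(1+U\sqrt{T\log(U\sqrt{T}\log^2T+1)}\big)$ against a comparator of norm $U$, with neither $U$ nor $T$ known. After each round, the exponent of the potential is controlled by a convex combination of its previous value and a constant. Convexity of the exponential then does the work of the Normal approximation and of the calculus that follows it. We keep the algorithm and the leading term exactly, and weaken the condition on the parameter from $a>3\pi G^2/4$ to $a>G^2$. We also correct the additive constant, whose printed value is too small. Their bound for known $T$ follows, exactly as stated, from the same two lemmas.
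\end{abstract}

\section{Introduction}

Many learning problems reduce to a repeated game in which a player picks a vector and is then charged a linear loss. When the vector may lie anywhere in a Hilbert space, the player must compete with comparators of every norm at once, often without knowing the number of rounds $T$. Improving on \citet{streeter12} and \citet{orabona13}, \citet{mo14} designed the AdaptiveNormal algorithm for this game. Their main result, Theorem~12 of that paper,\footnote{Numbers refer to the arXiv version.} bounds its regret on losses of norm at most $G$ by
\begin{equation}\label{eq:main}
\Regret(u)\le \norm{u}\sqrt{2aT\log\left(\frac{\sqrt{aT}\,\norm{u}\log^2(T+1)}{\eps}+1\right)}+C .
\end{equation}
Here $\eps>0$ and $a>3\pi G^2/4$ are parameters, and $C$ depends on neither $u$ nor $T$. Their proof solves a one-round minimax game (Lemma~8), replaces a Rademacher variable by a Normal one (Lemma~7), evaluates the Gaussian integral, and locates the worst state by differentiation (Lemmas~15--17). It ends by bounding a Fenchel conjugate through a transcendental equation (Lemma~14).

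The standard route to such bounds is now coin betting with the Krichevsky--Trofimov (KT) strategy \citep{op16,orabonabook}, which \citet{gko26} recently rederived by conic lifting. The KT bound does not imply \eqref{eq:main}, since it has an extra power of $T$ inside the logarithm. For $G=\eps=1$ and $\norm{u}=1/\sqrt{T}$ it is of order $\sqrt{\log T}$, while \eqref{eq:main} is of order $\sqrt{\log\log T}$. \citet{jc22} do obtain the smaller logarithm, and they also adapt to the norms of the losses. They need a mirror descent framework and a stability lemma involving third derivatives, and their leading constant is larger. Table~\ref{tab:proofs} sets these proofs side by side.

The Normal potential itself has been analyzed several more times. \citet{orabona14} made it data dependent, and \citet{frs18} carried it to smooth norms. \citet{zcp22} obtained it from the backward heat equation, reaching higher dimensions through the reduction of \citet{co18}. Two analyses are closest to ours. \citet{op16} show that the potential never outgrows the player's wealth if its weight decays like $1/\sqrt{t}$; that decay again costs a power of $T$ in the logarithm. \citet{ls14}, working on prediction with experts, keep the weight fixed and bound the growth in round $t$ by $\BO(1/t)$, under a condition that corresponds to $a\ge 3G^2/2$.

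In Sections~\ref{sec:regret} and~\ref{sec:round} we prove two inequalities, each in a few lines and directly in the Hilbert space. In Section~\ref{sec:bounds} we combine them, first for known $T$ and then to prove \eqref{eq:main} for every $a>G^2$. The step that we believe to be new in this setting is \eqref{eq:mix}--\eqref{eq:drift}: the exponent is bounded by a convex combination, so there is no need to search for the worst state. The proof uses the convexity of the exponential, the inequalities $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, and the integral test for one series. It takes no derivatives and solves no optimization problem.

One detail of the original statement has to change. It is printed with $C=\eps(\pi G^2/a-1)$, and with this value it is false for every admissible $a$ (Proposition~\ref{prop:constant}). On the whole original range of $a$ we prove \eqref{eq:main} with $C=3\eps G^2/a$. In particular, the printed theorem holds once the ``$-1$'' is deleted.

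\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l p{3.6cm} p{4.5cm} p{5cm}}
\multicolumn{4}{l}{\textbf{Proofs of regret bounds for unknown $T$}}\\
\hline
(A) & AdaptiveNormal \citep{mo14} & \eqref{eq:main}, for $a>3\pi/4$ & One-round minimax game, Normal approximation, three calculus lemmas, conjugate estimate\\
(B) & KT betting \citep{op16} & $U\sqrt{T\log(24U^2T^2+1)}+1$ & Gamma function estimates, reduction to one dimension, conjugate estimate\\
(C) & Centered mirror descent \citep{jc22} & $\BO\big(1+U\sqrt{TL}+UL\big)$ & Regret decomposition, stability lemma, third-derivative condition\\
(D) & AdaptiveNormal (Theorem~\ref{thm:adaptive}) & \eqref{eq:main}, for $a>1$ & Convexity of $e^x$, $\ \cosh x\le e^{x^2/2}$\\
\hline
\end{tabular}
\caption{Algorithms, bounds, and the tools behind them. We take $G=\eps=1$, $U=\norm{u}$ and $L=\log(U\sqrt{T}\log^2(T+1)+1)$. Row (C) is specialized to losses of unit norm.}
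\label{tab:proofs}
\end{table}

\section{Notation and Strategies}

Throughout, $\Hilbert$ is a real Hilbert space, $G>0$, and logarithms are natural. In round $t=1,2,\dots$ the player selects $w_t\in\Hilbert$, and then sees an arbitrary $g_t\in\Hilbert$ with $\norm{g_t}\le G$. Put $\theta_0=0$ and $\theta_t=\theta_{t-1}-g_t$. After $T\ge1$ rounds, the reward and the regret against $u\in\Hilbert$ are
\[
\Reward=-\sum_{t=1}^T\ang{w_t,g_t},
\qquad
\Regret(u)=\sum_{t=1}^T\ang{g_t,w_t-u}=\ang{\theta_T,u}-\Reward .
\]

\paragraph{The strategies}
Write $\hat\theta=\theta/\norm{\theta}$, with $\hat\theta=0$ when $\theta=0$. For a scale $s>0$, let
\[
v_s(\theta)=\frac{\hat\theta}{2G}\left(\exp\frac{(\norm{\theta}+G)^2}{2s}-\exp\frac{(\norm{\theta}-G)^2}{2s}\right).
\]
Both algorithms in Section~6 of \citet{mo14} play $w_t=\beta_t\,v_{s_t}(\theta_{t-1})$, for weights $\beta_t$ and scales $s_t$ fixed in advance. AdaptiveNormal is the choice $\beta_t=\eps/\log^2(t+1)$ and $s_t=at$.

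\section{From Reward to Regret}\label{sec:regret}

As usual since \citet{streeter12}, we bound the regret by showing that the reward is large whenever $\theta_T$ is. The next lemma is a Young-type inequality. Its statement combines Theorem~1 and Lemma~14 of \citet{mo14}, but we prove it without conjugates.

\begin{lemma}\label{lem:regret}
Let $\beta,s>0$ and $C\in\mathbb{R}$. If $\Reward\ge\beta\big(\exp\frac{\norm{\theta_T}^2}{2s}-1\big)-C$, then every $u\in\Hilbert$ satisfies
\[
\Regret(u)\le\norm{u}\sqrt{2s\log\left(\frac{\sqrt{s}\,\norm{u}}{\beta}+1\right)}+C .
\]
\end{lemma}

\begin{proof}
Put $x=\norm{\theta_T}/\sqrt{s}$, $k=\sqrt{s}\,\norm{u}/\beta$ and $\rho=\sqrt{2\log(1+k)}$. The claimed bound is $\beta k\rho+C$, and Cauchy--Schwarz gives $\Regret(u)\le\beta(kx+1-e^{x^2/2})+C$. So it suffices to show that $e^{x^2/2}\ge1+kd$, where $d=x-\rho$. This is clear if $d\le0$. If $d>0$, then $x^2\ge\rho^2+d^2$, and
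\[
e^{x^2/2}\ge(1+k)\,e^{d^2/2}\ge(1+k)(1+d^2/2)\ge1+kd . \qedhere
\]
\end{proof}

\section{The Potential over One Round}\label{sec:round}

Once the square is expanded, the potential $\exp(\norm{\theta-g}^2/2s)$ is bounded by the exponential of an affine function of $g$, whatever the dimension. The chord bound of \citet{hoeffding63} therefore applies, and $v_s$ cancels the slope of the chord. The scalar estimate that remains is the one used for the Normal potential by \citet{op16}.

\begin{lemma}\label{lem:round}
For $s>0$ and $\theta,g\in\Hilbert$ with $\norm{g}\le G$,
\[
\exp\frac{\norm{\theta-g}^2}{2s}+\ang{v_s(\theta),g}
\le\exp\left(\frac{G^2}{2s}+\Big(1+\frac{G^2}{s}\Big)\frac{\norm{\theta}^2}{2s}\right).
\]
\end{lemma}

\begin{proof}
Put $A=\exp\frac{\norm{\theta}^2+G^2}{2s}$, $x=G\norm{\theta}/s$ and $z=\ang{\hat\theta,g}/G\in[-1,1]$. Expanding the squares, the first term on the left is at most $Ae^{-zx}$ and the second equals $Az\sinh x$. By convexity,
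\[
e^{-zx}\le\tfrac{1+z}{2}\,e^{-x}+\tfrac{1-z}{2}\,e^{x}=\cosh x-z\sinh x .
\]
Hence the left side is at most $A\cosh x$. The right side is $Ae^{x^2/2}$, and $\cosh x\le e^{x^2/2}$ holds term by term in the power series because $(2n)!\ge2^n n!$.
\end{proof}

\section{Regret Bounds for Unconstrained Learning}\label{sec:bounds}

It remains to sum Lemma~\ref{lem:round} over the rounds. The two subsections are independent of each other.

\subsection{Known $T$: a telescoping sum}

Fix $T$, $\eps>0$ and $a>b\ge G^2$. For $0\le t\le T$, set
\begin{equation}\label{eq:known}
s_t=aT-b(T-t)>0,\qquad \beta_t=\eps\sqrt{aT/s_t},\qquad q_t=\beta_t\exp\frac{\norm{\theta_t}^2}{2s_t},
\end{equation}
and play $w_t=\beta_t\,v_{s_t}(\theta_{t-1})$. Since $s_{t-1}/s_t=1-b/s_t\le e^{-G^2/s_t}$, we have $1+G^2/s_t\le e^{G^2/s_t}\le s_t/s_{t-1}$. Lemma~\ref{lem:round} thus gives
\[
q_t+\ang{w_t,g_t}\le\beta_t\sqrt{\frac{s_t}{s_{t-1}}}\,\exp\frac{\norm{\theta_{t-1}}^2}{2s_{t-1}}=q_{t-1}.
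\]
Summing, $\Reward\ge q_T-\beta_0$. Lemma~\ref{lem:regret} with $s=aT$, $\beta=\eps$ and $C=\beta_0-\eps$ now proves the following result. The case $b=\pi G^2/2$ is Theorem~11 of \citet{mo14}, with the same strategy and the same constants.

\begin{theorem}\label{thm:known}
Let $\eps>0$ and $a>b\ge G^2$. With $s_t$ and $\beta_t$ as in \eqref{eq:known}, the strategy $w_t=\beta_t\,v_{s_t}(\theta_{t-1})$ guarantees, for every $u\in\Hilbert$,
\[
\Regret(u)\le\norm{u}\sqrt{2aT\log\left(\frac{\sqrt{aT}\,\norm{u}}{\eps}+1\right)}+\eps\left(\Big(1-\frac ba\Big)^{-1/2}-1\right).
\]
\end{theorem}

\subsection{Unknown $T$: a convex combination in the exponent}

Fix $a>G^2$ and any positive nonincreasing weights $\beta_t$, and play $w_t=\beta_t\,v_{at}(\theta_{t-1})$. We follow the exponent $y_t=\norm{\theta_t}^2/(2at)$, with $y_0=0$. Put
\[
c=\frac{G^2}{a}\in(0,1),\qquad \delta_t=\frac{1-c}{t}\in(0,1),\qquad \kappa=\frac{c}{2(1-c)} .
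\]
Apply Lemma~\ref{lem:round} with $s=at$, $\theta=\theta_{t-1}$ and $g=g_t$. For every $t\ge1$, the exponent on its right side is
\begin{equation}\label{eq:mix}
\frac{c}{2t}+\Big(1+\frac ct\Big)\Big(1-\frac1t\Big)y_{t-1}\ \le\ \delta_t\kappa+(1-\delta_t)\,y_{t-1}.
\end{equation}
The adversary inflates the exponent at rate $c/t$, while the growing scale deflates it at the faster rate $1/t$. The net effect is a pull toward the constant $\kappa$, as in a drift condition for a Markov chain \citep{mt93}.

The function $\psi(y)=e^y-1$ is increasing and convex, and it is nonnegative for $y\ge0$. Subtracting $1$ from both sides of Lemma~\ref{lem:round}, we get
\begin{equation}\label{eq:drift}
\psi(y_t)+\frac{\ang{w_t,g_t}}{\beta_t}\ \le\ \psi\big(\delta_t\kappa+(1-\delta_t)y_{t-1}\big)\ \le\ \delta_t\psi(\kappa)+\psi(y_{t-1}).
\end{equation}
Multiply by $\beta_t$ and sum over $t$. Since $\psi(y_0)=0$, and $\beta_t\psi(y_{t-1})\le\beta_{t-1}\psi(y_{t-1})$ for $t\ge2$, the sum telescopes to
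\begin{equation}\label{eq:reward}
\Reward\ \ge\ \beta_T\,\psi(y_T)-(1-c)\,\psi(\kappa)\sum_{t=1}^T\frac{\beta_t}{t}.
\end{equation}
This is the hypothesis of Lemma~\ref{lem:regret}, and the main theorem follows by inserting the weights.

\begin{theorem}\label{thm:adaptive}
Let $\eps>0$ and $a>G^2$. The AdaptiveNormal strategy $w_t=\eps\,v_{at}(\theta_{t-1})/\log^2(t+1)$ guarantees, for every $T\ge1$ and every $u\in\Hilbert$,
\[
\Regret(u)\le\norm{u}\sqrt{2aT\log\left(\frac{\sqrt{aT}\,\norm{u}\log^2(T+1)}{\eps}+1\right)}+C,
\]
where $C=\frac92\,\eps\big(1-\frac{G^2}{a}\big)\big(\exp\frac{G^2}{2(a-G^2)}-1\big)$. If $a\ge2G^2$, and in particular if $a>3\pi G^2/4$, then $C\le3\eps G^2/a$.
\end{theorem}

\begin{proof}
For $t\ge2$ we have $\frac1t\le\frac{3}{2(t+1)}$, so
\[
\sum_{t\ge1}\frac{1}{t\log^2(t+1)}\le\frac1{\log^22}+\frac32\int_2^\infty\frac{dx}{x\log^2x}=\frac1{\log^22}+\frac{3}{2\log2}<\frac92 .
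\]
The term subtracted in \eqref{eq:reward} is therefore at most $\frac92\eps(1-c)\psi(\kappa)=C$. Apply Lemma~\ref{lem:regret} with $s=aT$ and $\beta=\beta_T$. If $a\ge2G^2$, then $\kappa\le\frac12$, and convexity gives $\psi(\kappa)\le2\kappa\,\psi(\frac12)\le\frac43\kappa$. Hence $C\le6\eps(1-c)\kappa=3\eps c$.
\end{proof}

\paragraph{The additive constant}
The value $\eps(\pi G^2/a-1)$ printed by \citet{mo14} is negative when $a>\pi G^2$, although the regret is zero if all the losses vanish. The next proposition, proved in the Appendix, rules it out for the other admissible $a$ as well. It also shows that $3\eps G^2/a$ is within a factor of $4$ of the best constant for this algorithm. It plays no part in the proofs above.

\begin{proposition}\label{prop:constant}
Let $\Hilbert\ne\{0\}$ and $a,\eps>0$. There is a sequence of losses on which AdaptiveNormal has $\Regret(0)>\frac{\pi}{4}\,\eps G^2/a$ for all large $T$. If $a>3\pi G^2/4$, this exceeds $\eps(\pi G^2/a-1)$.
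\end{proposition}

\appendix
\section{Proof of Proposition~\ref{prop:constant}}

\begin{proof}
Let $c=G^2/a$, take a unit vector $h$, and let $g_t=(-1)^tGh$. In odd rounds $\theta_{t-1}=0$, so $w_t=0$. In round $t=2k$ we have $\theta_{t-1}=g_t=Gh$, so
\[
\ang{w_{2k},g_{2k}}=\frac{\eps\,(e^{c/k}-1)}{2\log^2(2k+1)}\ge\frac{\eps c}{2k\log^2(2k+1)} .
\]
The first four terms of $\sum_{k\ge1}\frac{1}{2k\log^2(2k+1)}$ exceed $0.4142$, $0.0965$, $0.0440$ and $0.0258$. The remaining terms add up to at least
\[
\int_5^\infty\frac{dx}{(2x+1)\log^2(2x+1)}=\frac{1}{2\log11}>0.2085 .
\]
The series therefore exceeds $0.789>\pi/4$, which proves the first claim. Finally, $a>3\pi G^2/4$ means $\frac{3\pi}{4}c<1$, that is, $\pi c-1<\frac\pi4c$.
\end{proof}

\end{document}
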